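# How Many Inputs Does a Bilinear System Need? Sharp Thresholds for Control and for Its Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every linear system can be controlled with one input. We determine the corresponding number for discrete-time bilinear systems with $n$ states. It is the largest Radon–Hurwitz number $r(n)$ of an integer at most $n$, which is $2\log_2 n+O(1)$. With $r(n)$ inputs, a generic system realizes every affine map of its state space by an open-loop input sequence, and it can be stabilized globally despite small identification errors. With fewer inputs, an open set of systems cannot be globally stabilized by any controller. We also determine the thresholds for two standard stability certificates. A global quadratic control Lyapunov function exists generically if and only if there are at least $n+1$ inputs. The sum-of-squares program used for rational controller synthesis is generically feasible if and only if there are at least $2n$. With at most $n$ inputs, that program is generically infeasible unless the drift matrix is already stable.

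## 1 Introduction

Indirect data-driven control identifies a model and then designs a controller for it. For linear systems, the second step rests on a familiar fact: the Kalman rank condition fails only on a proper algebraic set, even with a single input.

The tutorial of Sattar et al. (2026) develops this approach for bilinear systems. It passes finite-sample error bounds to a sum-of-squares (SOS) program, which returns a rational controller and a quadratic Lyapunov function whenever it is feasible. This raises two questions that come before any sample complexity bound. *How many inputs guarantee that almost every bilinear system can be globally stabilized? How many guarantee that this design succeeds?*

We answer both questions exactly, in every dimension. Each property in the table holds generically from the stated number of inputs onward. With fewer inputs, it fails on a nonempty open set of systems.

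| Property | Inputs | For $n=1000$ | Result |
|---|---|---|---|
| Controllability, or global stabilizability | $r(n)$ | 18 | Theorem 2.1, Corollary 2.1 |
| Global quadratic control Lyapunov function | $n+1$ | 1001 | Theorem 3.1 |
| Feasibility of the SOS program at some degree | $2n$ | 2000 | Theorem 3.2 |

Thus the certificates require exponentially more inputs than the control task does. Part I treats the first row and Part II treats the other two. The proofs are in the appendices.

### 1.1 Notation

The Euclidean and operator norms are both written $\|\cdot\|$, and $\|x\|_P^2:=x^\top Px$ for $P\succ0$. The standard basis vectors are $e_i$, and $[n]:=\{1,\dots,n\}$. The $j$-th leading principal minor of $M$ is $\Delta_j(M)$, with $\Delta_0:=1$. A square matrix is *monomial* if it has exactly one nonzero entry in each row and column. The group of invertible real $n\times n$ matrices is $\mathrm{GL}_n$, and $\mathrm{GL}_n^+$ is its subgroup of positive determinant.

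### 1.2 Setting

We study systems with state $x_t\in\mathbb R^n$ and unconstrained input $u_t\in\mathbb R^d$, where $n,d\ge1$:

$$
x_{t+1}=f_{u_t}(x_t),\qquad f_u(x):=(u\circ A)x+Bu,\qquad u\circ A:=A_0+\sum_{k=1}^d u_kA_k. \tag{BDS}
$$

The parameter is $\theta=(A,B)$ with $A=(A_0,\dots,A_d)$. Equivalently,

$$
f_u(x)=A_0x+G(x)u,\qquad G(x):=B+N(x),\qquad N(x):=[A_1x\ \cdots\ A_dx].
$$

A *word* $\mathbf u=(u^1,\dots,u^\ell)$ is a finite input sequence. Its *transition map* $f_{\mathbf u}$ sends $x_0$ to $x_\ell$. This map is affine, with linear part $A_{\mathbf u}:=(u^\ell\circ A)\cdots(u^1\circ A)$.

**Definition 1.1 (Genericity).** A property holds for a *generic* system if it holds outside the zero set of a nonzero polynomial in $\theta$.

A generic property holds on an open dense set of full measure. On the other hand, a property that fails on a nonempty open set cannot be restored there by a small perturbation of the model.

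**Example 1.1 (Controlled rotation).** Let $n=2$ and $x_{t+1}=(2I+u_tJ)x_t$, where $J$ is rotation by a right angle. Then $\|x_{t+1}\|=\sqrt{4+u_t^2}\,\|x_t\|$, so no input prevents divergence. One might hope to perturb the model and amplify the perturbation with a large input. This fails, because the expansion grows with the input at the same rate.

# Part I: Control

## 2 Steering Bilinear Systems with Few Inputs

In this section, we identify the higher-dimensional versions of Example 1.1 and show that they determine the threshold.

### 2.1 Spaces of Invertible Matrices

Write a positive integer as $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$. Its Radon–Hurwitz number is $\mathrm{RH}(m):=8a+2^b$. We use the following classical result. Part (i) is due to Adams (1962), and part (ii) to Radon and Hurwitz; see Adams, Lax and Phillips (1965).

**Proposition 2.1 (Radon–Hurwitz–Adams).**

(i) If $d\ge \mathrm{RH}(m)$, then for any $E_0,\dots,E_d\in\mathbb R^{m\times m}$ there is a nonzero $v\in\mathbb R^{d+1}$ such that $\sum_kv_kE_k$ is singular.

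(ii) If $d<\mathrm{RH}(m)$, there are $E_0,\dots,E_d\in\mathbb R^{m\times m}$ such that $\|\sum_kv_kE_ky\|=\|v\|\|y\|$ for all $v$ and $y$.

We define

$$
r(n):=\max_{m\in[n]}\mathrm{RH}(m),\qquad\text{so that}\qquad 2\lfloor\log_2n\rfloor\le r(n)\le2\lfloor\log_2n\rfloor+2 .
$$

| $n$ | 1 | 2–3 | 4–7 | 8–15 | 16–31 | 32–63 | 64–127 | 128–255 |
|---|---|---|---|---|---|---|---|---|
| $r(n)$ | 1 | 2 | 4 | 8 | 9 | 10 | 12 | 16 |

### 2.2 The Threshold for Controllability

Our main result is the following dichotomy.

**Theorem 2.1 (Generic controllability).**

(a) If $d\ge r(n)$, then for a generic system, every affine map $\mathbb R^n\to\mathbb R^n$ is the transition map of some word.

(b) If $d<r(n)$, there are a nonempty open set of systems and a nonempty open set of initial states for which $\|x_t\|\ge2^t$ for all $t$, under every input sequence.

The proof is given in Appendices A.2 and A.3. Part (a) is much stronger than controllability. A single word can carry any $n+1$ affinely independent states to any $n+1$ targets. Another word sends *every* state to the origin, with no measurement at all. For a linear system, this last property would force $A_0$ to be nilpotent.

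The word lengths in Theorem 2.1 may depend on the system and on the map. If the goal is only to erase the initial state, the length can be bounded in terms of $n$.

**Theorem 2.2 (Erasing the initial state).**

(a) If $d\ge r(n)$, a generic system has a word $\mathbf u$ of length at most $2^n-1$ with $A_{\mathbf u}=0$.

(b) For any $d\ge1$ and almost every system, the number $m=\min_{\mathbf u}\operatorname{rank}A_{\mathbf u}$ is zero or satisfies $\mathrm{RH}(m)>d$.

The proof is given in Appendix A.1. Part (b) also applies below the threshold. For $d=1,2,\dots,8$, the number of state directions that cannot be erased is a multiple of $2,4,4,8,8,8,8,16$, respectively.

### 2.3 Stabilization under Identification Errors

Following Sattar et al. (2026, §7), we describe identification errors by a residual that is proportional to the state and the input:

$$
x_{t+1}=f_{u_t}(x_t)+\xi_t,\qquad \|\xi_t\|\le\varepsilon(\|x_t\|+\|u_t\|). \tag{2.1}
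$$

**Corollary 2.1 (Robust global stabilization).** Let $d\ge r(n)$. For a generic system, there are a switching state-feedback controller with a clock and constants $\varepsilon,C>0$, $\gamma\in(0,1)$ such that every closed-loop trajectory of (2.1) satisfies

$$
\|x_t\|\le C\gamma^t\|x_0\|\quad\text{and}\quad\|u_t\|\le C\qquad\text{for all }t\ge0 .
$$

The proof is given in Appendix A.4. Since the inputs are bounded, any sufficiently small error in $\theta$ produces a residual of the form (2.1). One controller therefore stabilizes a whole neighborhood of $\theta$, from all initial states.

### 2.4 Notes

Controllability of discrete-time bilinear systems has mostly been studied for structured classes (Goka, Tarn and Zaborszky, 1973; Evans and Murthy, 1977). The closest multi-input work we know is Tie (2014), which treats homogeneous systems in dimension two. Bochi and Gourmelon (2014) study generic systems in all dimensions, but their conclusions concern local controllability. We are not aware of an earlier threshold for generic global controllability of (BDS).

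Proving controllability through a topological obstruction is an idea from the theory of semigroups in Lie groups (San Martin and Tonelli, 1995; dos Santos and San Martin, 2011). Steps 3 and 4 of Appendix A.2 are a self-contained matrix version of their arguments with regular elements and Weyl groups. What we add is that Adams' theorem supplies each required transposition with a single input, and that the resulting count is exact. The invariant cone in Appendix A.3 is a standard device from hyperbolic dynamics, and successive rank reduction is familiar from matrix mortality problems.

# Part II: Certificates

## 3 Quadratic Lyapunov Functions and SOS Synthesis

The controller of Corollary 2.1 may increase the norm of the state for many steps before reducing it. In this section, we determine how many inputs are needed when a quadratic function must decrease at every step.

### 3.1 Quadratic Control Lyapunov Functions

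**Theorem 3.1 (Quadratic certificates).**

(a) Let $d\ge n+1$. For a generic system and every $\gamma\in(0,1)$, there are $P\succ0$ and $\eta>0$ such that the rational feedback

$$
u(x)=-\Big(G(x)^\top P^{-1}G(x)+\eta(1+\|x\|^2)I\Big)^{-1}G(x)^\top P^{-1}A_0x \tag{3.1}
$$

is bounded and satisfies $\|f_{u(x)}(x)\|_{P^{-1}}\le\gamma\|x\|_{P^{-1}}$ for all $x\in\mathbb R^n$.

(b) Let $d\le n$. On a nonempty open set of systems, the following holds. For every norm $V$ on $\mathbb R^n$, there is a state with $0<\|x\|<2$ such that $V(f_u(x))>V(x)$ for all $u\in\mathbb R^d$.

The proof is given in Appendix B.1. When $r(n)\le d\le n$, almost every system in this open set is robustly and globally stabilizable, yet none has a global quadratic control Lyapunov function.

### 3.2 Feasibility of the SOS Program

We now consider the design of Strässer, Berberich and Allgöwer (2025), in the form given by Sattar et al. (2026, §7.2). A matrix $Q_\Delta\succ0$ describes the size of the residual. The program seeks $P\succ0$, $\rho>0$, strictly SOS polynomials $\kappa,\tau$ of degree at most $2\alpha$, and a $d\times n$ polynomial matrix $L$ of degree at most $2\alpha-1$, such that

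$$
\mathcal M(x):=\begin{bmatrix}\kappa P-\tau I&0&\kappa A_0P+G(x)L\\ \star&\tau Q_\Delta^{-1}&\begin{bmatrix}\kappa P\\ L\end{bmatrix}\\ \star&\star&\kappa(P-\rho I)\end{bmatrix}\quad\text{is an SOS matrix.} \tag{SOS}
$$

An SOS matrix is one of the form $H(x)^\top H(x)$ with $H$ polynomial. A polynomial is strictly SOS if it remains SOS after subtracting some positive constant. We let the denominator $\kappa$ be chosen freely.

**Theorem 3.2 (SOS certificates).**

(a) If $d\ge2n$, then for a generic system there is an $\alpha$ such that (SOS) is feasible for all sufficiently small $Q_\Delta$.

(b) If $d\le2n-1$, then on a nonempty open set of systems, (SOS) is infeasible for every $\alpha$ and every $Q_\Delta$.

(c) Suppose that $B\ne0$ and that $A_1^\top w,\dots,A_d^\top w$ are linearly independent for some $w$, as holds generically when $d\le n$. If (SOS) is feasible, then $A_0$ has spectral radius less than one.

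The proof is given in Appendix B.2. The gap between $n+1$ and $2n$ has a simple source. A control Lyapunov function requires the closed-loop matrix at $x$ to contract only the vector $x$. The program requires that matrix to contract every vector.

**Remark 3.1 (Single-input systems).** For $d=1$, the hypothesis of (c) is just $A_1\ne0$ and $B\ne0$. It covers the building model $x_{t+1}=x_t-\tfrac12u_t(1+x_t)$ of Strässer, Berberich and Allgöwer (2025, §V-A), in which $x=-1$ is fixed by every input. The numerical feasibility reported there therefore cannot be exact feasibility of the global program. We have not examined that implementation. Theorem 3.2 does not affect the sufficiency of (SOS) for stability, and it does not concern variants imposed only on a bounded region.

### 3.3 Notes

Rational SOS controllers for nominal bilinear systems appear in Vatani, Hovd and Olaru (2014). Strässer, Berberich and Allgöwer (2025) add robustness and suggest studying how feasibility depends on the structure of the system. Hanna et al. (2026) study when homogeneous bilinear systems have quadratic control Lyapunov functions, and relate this to stabilization by constant inputs. For switched systems, Blanchini and Savorgnan (2008) show that stabilizability need not give a convex Lyapunov function. The graded weights in Appendix B.1 are the usual scaling for triangular systems. Passing from positivity to an SOS certificate by a power of $1+\|x\|^2$ goes back to Reznick (1995).

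# Part III: Discussion & Conclusion

## 4 Conclusion

For linear systems, generic controllability and generic quadratic stabilizability both require one input. For bilinear systems, they require $r(n)$ and $n+1$ inputs, and the standard global SOS design requires $2n$. Below its threshold, there are open sets of systems on which neither more data nor a higher polynomial degree makes that design feasible.

These thresholds concern almost all systems. A particular system may need fewer inputs, and a structured family may lie entirely in the exceptional set. We also give no system-independent bound on the input sizes or the robustness margin.

**Open Questions.** We do not know whether the length $2^n-1$ in Theorem 2.2 can be made polynomial when $d=r(n)$. We also do not know the threshold for global stabilization by continuous static feedback, which our results place between $r(n)$ and $n+1$.

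## References

- J. F. Adams. Vector fields on spheres. *Ann. of Math.*, 1962.
- J. F. Adams, P. D. Lax, R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. Amer. Math. Soc.*, 1965.
- F. Blanchini, C. Savorgnan. Stabilizability of switched linear systems does not imply the existence of convex Lyapunov functions. *Automatica*, 2008.
- J. Bochi, N. Gourmelon. Universal regular control for generic semilinear systems. *Math. Control Signals Systems*, 2014.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. L. dos Santos, L. A. B. San Martin. Controllability of control systems on complex simple Lie groups and the topology of flag manifolds. arXiv:1104.5030, 2011.
- M. E. Evans, D. N. P. Murthy. Controllability of a class of discrete time bilinear systems. *IEEE Trans. Automat. Control*, 1977.
- T. Goka, T. J. Tarn, J. Zaborszky. On the controllability of a class of discrete bilinear systems. *Automatica*, 1973.
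- S. L. N. A. Hanna, N. Hoischen, S. Hirche, A. Lederer. On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems. arXiv:2604.09267, 2026.
- B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.*, 1995.
- L. A. B. San Martin, P. A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum*, 1995.
- Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, S. Dean. Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems. arXiv:2609.22338, 2026.
- C. W. Scherer, C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.*, 2006.
- R. Strässer, J. Berberich, F. Allgöwer. Koopman-based control using sum-of-squares optimization: Improved stability guarantees and data efficiency. arXiv:2411.03875, 2025.
- L. Tie. On controllability and near-controllability of multi-input discrete-time bilinear systems in dimension two. arXiv:1401.5567, 2014.
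- M. Vatani, M. Hovd, S. Olaru. Control design and analysis for discrete time bilinear systems using sum of squares methods. *IEEE CDC*, 2014.

## Appendix A: Proofs of the Results in Section 2

We use two standard facts (Bochnak, Coste and Roy, 1998, Chapter 2). A projection of a semialgebraic set is semialgebraic and has no larger dimension. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. In particular, **a dense semialgebraic property is generic**.

For $v=(v_0,v')\in\mathbb R\times\mathbb R^d$, write $A(v):=\sum_{k=0}^dv_kA_k$. Proposition 2.1 may return a vector with $v_0=0$, which corresponds to no input. To handle this, define the *tilt* of $A$ by $c\in\mathbb R^d$ as $A_0^c:=A_0$ and $A_k^c:=A_k+c_kA_0$. Whenever $v_0\ne c^\top v'$,

$$
u\circ A^c=\frac{A(v)}{v_0-c^\top v'}\qquad\text{for}\qquad u=\frac{v'}{v_0-c^\top v'}. \tag{A.1}
$$

For fixed $v\ne0$, this applies to almost every $c$, and hence to arbitrarily small $c$.

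### A.1 Proof of Theorem 2.2

Call a product of matrices $A(v)$, with each $v\neq0$, an *extended product*. Let $M$ be an extended product of length $\ell$ and rank $m\ge1$, and suppose that $\mathrm{RH}(m)\le d$. Factor $M=YX$ with $Y\in\mathbb R^{n\times m}$ and $X\in\mathbb R^{m\times n}$. Proposition 2.1(i) gives $v\ne0$ such that $XA(v)Y$ is singular. Then

$$
MA(v)M=Y\big(XA(v)Y\big)X \tag{A.2}
$$

is an extended product of length $2\ell+1$ and rank less than $m$.

(a) Start from the empty product $I$ and apply (A.2) at most $n$ times. This gives a zero extended product of length at most $2^n-1$. By (A.1), some arbitrarily small tilts of $A$ have a word of that length with zero linear part. The property in (a) is therefore dense. It is also semialgebraic, so it is generic.

(b) Let $\tilde m(A)$ be the least rank of an extended product, and let $m(A)\ge\tilde m(A)$ be the least rank of $A_{\mathbf u}$. By (A.2), either $\tilde m=0$ or $\mathrm{RH}(\tilde m)>d$. Tilting preserves the set of extended products. Hence (A.1) gives $m(A^c)=\tilde m(A^c)$ for every $A$ and almost every $c$. Both functions are Borel, so by Fubini's theorem there is a $c$ for which equality holds for almost every $A$. Since $A\mapsto A^c$ is a linear bijection, $m=\tilde m$ almost everywhere. ∎

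### A.2 Proof of Theorem 2.1(a)

Let $S$ be the semigroup of invertible matrices of the form $A_{\mathbf u}$, and let $S^\circ$ be its interior. Note that $SS^\circ$ and $S^\circ S$ are contained in $S^\circ$. Steps 1–4 show that $S=\mathrm{GL}_n$ generically. For $n=1$ this is immediate when $A_1\ne0$, so in Steps 1, 3 and 4 we assume $n\ge2$, and hence $d\ge2$.

**Step 1) Nonempty interior.** Let $\Pi$ be the cyclic shift matrix. Consider the system with $A_0=A_2=\Pi$, $A_1=\Pi e_1e_2^\top$, and all other $A_k=0$. Words of length $n$ with a single nonzero entry produce all matrices $I+s\,e_ie_{i+1}^\top$, where $s\in\mathbb R$ and indices are taken modulo $n$. They also produce all positive multiples of $I$. These matrices generate $\mathrm{GL}_n^+$ as a semigroup.

By Sard's theorem, there is a length $\ell$ for which $\mathbf u\mapsto A_{\mathbf u}$ has a surjective differential at some $\mathbf u_0\in\mathbb R^{d\ell}$. Some maximal minor of this differential at $\mathbf u_0$ is therefore a nonzero polynomial in $A$. Wherever it does not vanish, the map is a submersion at $\mathbf u_0$, and so $S^\circ\ne\emptyset$.

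**Step 2) Inputs that annihilate exactly one minor.** We claim that, generically, for each $m\in[n]$ there is an input $u$ with

$$
\Delta_m(u\circ A)=0,\qquad\Delta_j(u\circ A)\ne0\ \ (j\ne m),\qquad\partial_{u_1}\Delta_m(u\circ A)\ne0. \tag{A.3}
$$

The property is semialgebraic, so it suffices to prove density for each $m$.

Apply Proposition 2.1(i) to the leading $m\times m$ blocks, and then apply (A.1). After an arbitrarily small tilt, we have an input $u$ with $\Delta_m(u\circ A)=0$. Keep this $u$ fixed.

The set $\{M:\Delta_m(M)=0\}$ is a polynomial image of a Euclidean space: write the leading block as a product of an $m\times(m-1)$ and an $(m-1)\times m$ matrix. The polynomial $\prod_{j\ne m}\Delta_j$ does not vanish identically on this set. For $m<n$, a witness is the permutation matrix of $(m\ \ m{+}1)$. For $m=n$, it is $\operatorname{diag}(1,\dots,1,0)$. This polynomial is therefore nonzero on a dense part of the set, and a small change of $A_0$ gives the first two conditions.

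Finally, add $\epsilon e_me_m^\top$ to $A_1$ and subtract $\epsilon u_1e_me_m^\top$ from $A_0$. The matrix $u\circ A$ is unchanged, while the derivative in (A.3) changes by $\epsilon\Delta_{m-1}(u\circ A)\neq0$. This proves the claim.

Fix a nonzero polynomial $p$ such that $p(A)\ne0$ implies the claim. From now on, assume $p(A)\ne0$ and $S^\circ\ne\emptyset$. By (A.3) with $m=n$, the polynomial $\det(u\circ A)$ has a simple zero. It therefore takes negative values, nonzero values of modulus less than one, and values of modulus greater than one.

**Step 3) A diagonal element of the interior.** For $\sigma\in\{-1,1\}$, define

$$
S_\sigma:=\{g\in S^\circ:\sigma\log|\det g|>0\}.
$$

This is an open semigroup. It is nonempty, since we may multiply an element of $S^\circ$ by a high power of a suitable $u\circ A$.

By openness, $S_\sigma$ contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$. Some power of this matrix is diagonalizable over $\mathbb R$ with positive eigenvalues. After a further perturbation, $S_\sigma$ contains

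$$
h=T\operatorname{diag}(\lambda_1,\dots,\lambda_n)T^{-1},\qquad\lambda_1>\dots>\lambda_n>0 .
$$

The rational function $T\mapsto p(T^{-1}A_0T,\dots,T^{-1}A_dT)$ is nonzero at $T=I$. By perturbing $T$, we may assume that it is nonzero at our $T$ as well. In the basis $T$, the matrix $h$ is diagonal and the inputs in (A.3) exist. We use this basis in the next step.

**Step 4) From transpositions to the identity.** Fix $m<n$ and let $g=u\circ A\in S$ be given by (A.3). Gaussian elimination gives the Bruhat decomposition $g=LMU$, where $L$ and $U$ are unit lower and upper triangular and $M$ is monomial. Since $\Delta_j(M)=\Delta_j(g)$, the permutation of $M$ preserves $[j]$ exactly when $j\ne m$. It is therefore the transposition $(m\ \ m{+}1)$.

The ordering of the $\lambda_i$ implies that $L_k:=h^kLh^{-k}\to I$ and $U_k:=h^{-k}Uh^k\to I$. Hence $hL_k^{-1}$ and $U_k^{-1}h$ lie in $S^\circ$ for large $k$, and

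$$
h^{k+1}Mh^{k+1}=(hL_k^{-1})\,(h^kgh^k)\,(U_k^{-1}h)\in S^\circ .
$$

For large $k$, the determinant of this monomial matrix places it in $S_\sigma$.

Multiply these matrices over $m=1,\dots,n-1$. The result is a monomial matrix in $S_\sigma$ whose permutation is an $n$-cycle. Its $2n$-th power is $e^tI$ with $\sigma t>0$, a conclusion that does not depend on the basis.

The set $\{t\in\mathbb R:e^tI\in S^\circ\}$ is thus an open additive semigroup containing numbers of both signs. It contains rationals of both signs, so it contains $0$. Hence $S$ contains a neighborhood of $I$, and with it the connected group $\mathrm{GL}_n^+$. Since $S$ also contains a matrix of negative determinant, $S=\mathrm{GL}_n$.

**Step 5) Translations.** Assume the generic conditions $\det(I-A_0)\ne0$ and $B\ne0$. Let $H$ be the semigroup of invertible transition maps. Write $t_b(x):=x+b$ and $\mathcal T:=\{b:t_b\in H\}$.

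Since $-I\in S$, the semigroup $H$ contains a reflection $\iota(x)=2x_\star-x$. The identities $\iota^2=t_0$ and $\iota t_b\iota=t_{-b}$ show that $\mathcal T$ is an additive group. Given $f\in H$, choose $f'\in H$ with the inverse linear part. Then $ff'=t_b$ for some $b\in\mathcal T$, so $f^{-1}=f't_{-b}\in H$. Thus $H$ is a group. Conjugating $t_b$ by elements of $H$ shows that $\mathcal T$ is invariant under $\mathrm{GL}_n$. It is therefore $\{0\}$ or $\mathbb R^n$.

Suppose that $\mathcal T=\{0\}$. Then each element of $H$ is determined by its linear part, so it commutes with $\iota$ and fixes $x_\star$. This gives $f_u(x_\star)=x_\star$ whenever $u\circ A$ is invertible, and by continuity for all $u$. Taking $u=0$ gives $x_\star=0$, and then $B=0$, a contradiction. Hence $H$ consists of all invertible affine maps.

**Step 6) Singular maps.** By (A.3) with $m=n$, some $u\circ A$ has rank $n-1$. Composing $f_u$ on both sides with elements of $H$ gives each projection $I-e_ie_i^\top$. Products of these projections have every rank from $0$ to $n-1$. Composing again with elements of $H$ gives every singular affine map. ∎

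### A.3 Proof of Theorem 2.1(b)

Choose $m\le n$ with $\mathrm{RH}(m)>d$. Take $E_k$ from Proposition 2.1(ii) and set $\bar A_k:=\operatorname{diag}(5E_k,0)$. Consider the open set of systems with

$$
\max_{\|v\|=1}\|A(v)-\bar A(v)\|<1,\qquad\|B\|<1 .
$$

Write $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$ and let $\mathcal C:=\{x:\|y\|>1,\ \|z\|<\|y\|\}$. For $x\in\mathcal C$ and $\tilde u=(1,u)$, we have $f_u(x)=\bar A(\tilde u)x+\xi$, where

$$
\|\xi\|\le\|\tilde u\|(\|x\|+1)\le(1+\sqrt2)\|\tilde u\|\|y\|<\tfrac52\|\tilde u\|\|y\| .
$$

The first block of $\bar A(\tilde u)x$ has norm $5\|\tilde u\|\|y\|$, and the second block is zero. The next state $(y_+,z_+)$ therefore satisfies $\|y_+\|>\frac52\|\tilde u\|\|y\|>\|z_+\|$. It lies in $\mathcal C$, and $\|y_+\|>2\|y\|$, whatever the input. ∎

### A.4 Proof of Corollary 2.1

Generically, $(A_0,B)$ is controllable. Choose $K$ and a quadratic norm in which $A_0+BK$ is a strict contraction. Since $N(x)Kx=O(\|x\|^2)$, there is a ball $\mathcal E$ of this norm, centered at the origin, on which $u=Kx$ contracts (2.1) at a fixed rate for all small $\varepsilon$.

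By Theorem 2.1(a), some word $\mathbf u$ of length $\ell$ has $f_{\mathbf u}\equiv0$. At each time divisible by $\ell$, the controller checks whether $x_t\in\mathcal E$. If so, it uses $u=Kx$ from then on. Otherwise, it plays $\mathbf u$. The inputs are bounded in both modes.

Suppose that $\mathbf u$ is played from time $t$, and let $\varepsilon\le1$. Unrolling (2.1) gives a constant $C_1$, independent of $\varepsilon$, such that

$$
\max_{j\le\ell}\|x_{t+j}\|\le C_1(\|x_t\|+1),\qquad\|x_{t+\ell}\|\le C_1\varepsilon(\|x_t\|+1).
$$

Outside $\mathcal E$, we have $\|x_t\|+1\le C_2\|x_t\|$ for a constant $C_2$. If $\varepsilon\le1/(2C_1C_2)$, each such period at least halves the norm, and intermediate norms exceed $\|x_t\|$ by a factor of at most $C_1C_2$. The controller switches mode at most once, so the exponential bound follows. ∎

## Appendix B: Proofs of the Results in Section 3

Both positive results use the following dimension count.

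**Lemma B.1 (Generic rank).** Let $a,b\in[n]$ and $d\ge a+b$. For a generic system, the last $b$ rows of $sB+N(x)$ are linearly independent for every nonzero $(s,x)\in\mathbb R\times\operatorname{span}(e_1,\dots,e_a)$.

*Proof.* Fix such a pair $(s,x)$ and a nonzero $w$ supported on the last $b$ coordinates. The equation $w^\top(sB+N(x))=0$ imposes $d$ independent linear conditions on $\theta$, since its $k$-th entry is a nonzero linear function of $(Be_k,A_k)$ alone. Up to scaling, $(s,x)$ and $w$ range over a set of dimension $a+b-1<d$. The exceptional parameters therefore form a semialgebraic set of positive codimension. ∎

### B.1 Proof of Theorem 3.1

**Part (a).** Assume the conclusion of Lemma B.1 for $(a,b)=(j,n-j+1)$ and all $j\in[n]$. For $\varphi\in[0,\pi/2]$ and $\|y\|=1$, put $\hat G:=(\cos\varphi)B+(\sin\varphi)N(y)$.

**Step 1) Choice of the norm.** Let $Z$ be the compact set of triples $(\varphi,y,w)$ with $\|w\|=1$ and $w^\top\hat G=0$. At a point of $Z$, let $j$ be the last index with $y_j\ne0$. By Lemma B.1, $w$ cannot be supported on $\{j,\dots,n\}$, so $w_k\ne0$ for some $k<j$. By compactness, there is $c>0$ such that $\max_{k<j}|w_ky_j|\ge c$ on $Z$, where the maximum is over all pairs of indices.

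Choose $\epsilon\in(0,1)$ with $\epsilon\|A_0\|<c\gamma$, and set $P:=\operatorname{diag}(\epsilon^2,\epsilon^4,\dots,\epsilon^{2n})$. On $Z$ we have $\|w\|_P\|y\|_{P^{-1}}\ge c/\epsilon$. The dual formula for the distance to a subspace gives, for every $(\varphi,y)$,

$$
\min_z\|A_0y+\hat Gz\|_{P^{-1}}=\max_{\|w\|=1,\ w^\top\hat G=0}\frac{|w^\top A_0y|}{\|w\|_P}<\gamma\|y\|_{P^{-1}} .
$$

A maximum over the empty set is read as zero.

**Step 2) Regularization.** For $\eta>0$, the function

$$
J_\eta(\varphi,y):=\min_z\ \|A_0y+\hat Gz\|_{P^{-1}}^2+\eta\|z\|^2
$$

is continuous. The open sets $\{J_\eta<\gamma^2\|y\|_{P^{-1}}^2\}$ increase as $\eta\downarrow0$, and by Step 1 they cover the compact domain. Hence one of them is the whole domain. Fix that $\eta$.

Write $x\ne0$ as $x=(\tan\varphi)y$, so that $G(x)=\sqrt{1+\|x\|^2}\,\hat G$. Substituting $u=\|x\|z/\sqrt{1+\|x\|^2}$ gives

$$
\min_u\ \|f_u(x)\|_{P^{-1}}^2+\eta(1+\|x\|^2)\|u\|^2=\|x\|^2J_\eta(\varphi,y)\le\gamma^2\|x\|_{P^{-1}}^2 .
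$$

The minimizer is (3.1). The first term gives the contraction, and the second shows that $u(x)$ is bounded.

**Part (b).** It suffices to treat $d=n$. Indeed, deleting inputs maps open sets of parameters onto open sets and preserves the conclusion.

Take $A_0=2I$, $B=I$ and $N(x)=xe_1^\top+e_1x^\top$. Let $y$ be a unit vector with $y_1\ge0$. The symmetric matrix $N(y)$ has the simple eigenvalue $1+y_1\ge1$, and its other eigenvalues are nonpositive. The corresponding unit eigenvector $w=(y+e_1)/\|y+e_1\|$ satisfies

$$
w^\top A_0y=\sqrt{2(1+y_1)}\ge\sqrt2 .
$$

Simple eigenvalues and their eigenvectors vary continuously, and these $y$ form a compact set. So there is a neighborhood of this system on which, for every such $y$, the matrix $N(y)B^{-1}$ has a real eigenvalue $\mu>1/2$ with a unit left eigenvector $w$ satisfying $|w^\top A_0y|>1$. At $x=-y/\mu$ we have $w^\top G(x)=0$. Therefore

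$$
\|f_u(x)\|\ge|w^\top A_0x|>\|x\|\qquad\text{for all }u .
$$

Given a norm $V$, let $y$ minimize $V$ on the unit sphere, with its sign chosen so that $y_1\ge0$. The corresponding $x$ has $0<\|x\|<2$, and

$$
V(f_u(x))\ge V(y)\|f_u(x)\|>V(y)\|x\|=V(x).\qquad∎
$$

### B.2 Proof of Theorem 3.2

**Lemma B.2 (Uniform denominators).** Let $F(z)$ be a symmetric polynomial matrix that is homogeneous of degree $2n$ and positive definite on the unit sphere. Then $\|z\|^{2q}F(z)$ is an SOS matrix for some integer $q\ge0$.

*Proof.* We use the matrix Positivstellensatz of Scherer and Hol (2006). For the sphere, it states that a symmetric polynomial matrix that is positive definite there agrees there with an SOS matrix $H^\top H$.

Split $H=H_e+H_o$ into its even and odd parts. Since $F$ is even, averaging over $\pm z$ gives $F=H_e^\top H_e+H_o^\top H_o$ on the sphere. Multiply the monomials by powers of $\|z\|^2$ so that $H_e$ and $H_o$ become homogeneous of degrees $2D$ and $2D-1$, with $2D\ge n$. Then $\|z\|^{4D-2n}F=H_e^\top H_e+\|z\|^2H_o^\top H_o$ everywhere. ∎

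**Part (a).** Put $z=(s,x)$ and $\tilde G(z):=sB+N(x)$. By Lemma B.1 with $a=b=n$, this matrix generically has full row rank for all $z\ne0$. Define

$$
\tilde\kappa:=\det(\tilde G\tilde G^\top),\qquad\tilde L:=-\tilde G^\top\operatorname{adj}(\tilde G\tilde G^\top)A_0 .
$$

These are homogeneous of degrees $2n$ and $2n-1$. Moreover, $\tilde\kappa>0$ on the sphere and $\tilde\kappa A_0+\tilde G\tilde L=0$. By a Schur complement, for small $\epsilon>0$ the matrix

$$
F(z):=\begin{bmatrix}\frac{\tilde\kappa}2I&0&0\\ \star&\frac{\tilde\kappa}{2\epsilon}I&\begin{bmatrix}\tilde\kappa I\\ s\tilde L\end{bmatrix}\\ \star&\star&\frac{\tilde\kappa}2I\end{bmatrix}
$$

is positive definite on the sphere. So is $F-c\|z\|^{2n}I$ for some $c>0$. Apply Lemma B.2 to the latter matrix, and set $\alpha:=n+q$ and

$$
\kappa:=(1+\|x\|^2)^q\tilde\kappa(1,x),\quad L:=(1+\|x\|^2)^q\tilde L(1,x),\quad\tau:=\kappa/2,\quad P:=I,\quad\rho:=1/2 .
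$$

For $Q_\Delta=\epsilon I$, we have $\mathcal M(x)=(1+\|x\|^2)^qF(1,x)$, so $\mathcal M-c(1+\|x\|^2)^\alpha I$ is SOS. Hence $\mathcal M$ is SOS, and its first diagonal entry $\kappa/2=\tau$ is strictly SOS. Replacing $Q_\Delta$ by a smaller positive definite matrix only adds an SOS term.

**A necessary condition.** Suppose that (SOS) is feasible. Let $w^\top G(x)=0$ for some $x\ne0$. Evaluating the quadratic form of $\mathcal M(x)$ at $(w,0,-A_0^\top w)$ gives

$$
\kappa(x)\,w^\top\big(P-A_0(P+\rho I)A_0^\top\big)w\ge\tau(x)\|w\|^2\ge0 .
$$

Since $\kappa(x)>0$, we conclude that

$$
w^\top A_0(P+\rho I)A_0^\top w\le w^\top Pw. \tag{B.1}
$$

**Part (b).** First let $d=2n-1$. Set $A_0=2I$, choose distinct nonzero points $x^1,\dots,x^n$, and define the affine matrix $G$ row by row:

$$
e_i^\top G(x):=(x-x^i)^\top C_i,\qquad C_i\in\mathbb R^{n\times d}.
$$

Consider the map $(x,w)\mapsto w^\top G(x)$ on $\mathbb R^n\times(e_i+e_i^\perp)$. It vanishes at $(x^i,e_i)$. Its Jacobian there is square, and consists of the $n$ rows of $C_i$ and the $n-1$ rows $(x^i-x^k)^\top C_k$ with $k\ne i$. For fixed $i$, these rows can be prescribed arbitrarily, so the determinant is a nonzero polynomial in $(C_1,\dots,C_n)$. Choose the $C_i$ so that all $n$ determinants are nonzero.

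By the implicit function theorem, every nearby system has vectors $w^i$ close to $e_i$, each annihilating $G$ at some nonzero point. Let $W$ have rows $(w^i)^\top$. On a small enough neighborhood, $W$ is invertible and $\hat A:=WA_0W^{-1}$ satisfies $\hat A^\top\hat A\succ I$.

If (SOS) were feasible, summing (B.1) over the $w^i$ would give $\operatorname{tr}(\hat A\hat P\hat A^\top)\le\operatorname{tr}\hat P$ for $\hat P:=WPW^\top\succ0$. This contradicts $\hat A^\top\hat A\succ I$.

For $d<2n-1$, delete inputs. This maps the neighborhood onto an open set and preserves the annihilating vectors.

**Part (c).** For a dense set of $w$, the vectors $A_k^\top w$ are linearly independent and $w^\top B\ne0$. For each such $w$, the equations $w^\top A_kx=-w^\top Be_k$, $k\in[d]$, have a solution $x\ne0$. Thus (B.1) holds on a dense set, and by continuity for every $w$. We obtain

$$
A_0(P+\rho I)A_0^\top\preceq P\prec P+\rho I ,
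$$

so $A_0$ has spectral radius less than one. ∎
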